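\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,geometry}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{assum}[thm]{Assumption}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\E}{\mathbb E}
\newcommand{\Q}{\mathbb Q}
\newcommand{\U}{\mathbb U}
\renewcommand{\P}{\mathbb P}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cT}{\mathcal T}
\DeclareMathOperator{\tr}{tr}
\renewcommand{\labelenumi}{(\roman{enumi})}

\begin{document}
\title{Ergodic robust growth with a factor of known law:\\ duality, and a sharp threshold for Gaussian inputs}
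\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study robust asymptotic growth for an investor who knows the instantaneous covariance of prices $X$, their long-run joint distribution with a factor $Y$, and the entire path law of $Y$, but not how the two processes interact. The factor may be any continuous stationary ergodic process, in particular a rough volatility. Under ellipticity, Lipschitz and moment conditions we characterize the robust growth rate, construct a worst-case model, and show that the rate is attained by a mixture of portfolios generated by functions of the current price and moving averages of the factor. The factor fails to improve growth exactly when a certain stationary causal coupling exists. For constant covariance and Gaussian inputs with a purely nondeterministic factor, an optimal strategy is linear, and the factor improves growth if and only if a Nevanlinna--Pick condition fails. With one asset and one factor, this happens if and only if their squared correlation exceeds $e^{-\mathsf H}$, where $\mathsf H$ is the relative entropy of a Cauchy density with respect to the factor's spectral density.
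\end{abstract}

\section{Introduction}

This paper asks when a non-traded factor is of use to a growth-maximizing investor who does not know the drift of prices. The object of study is
\[
\lambda_\Pi=\sup_{\theta\in\Theta}\inf_{\P\in\Pi}g(\theta;\P),
\]
where $g$ is the asymptotic growth rate of a strategy $\theta$, and $\Pi$ collects the joint laws of a price process $X$ and a factor $Y$ that agree with what the investor has measured.

The problem goes back to Fernholz \cite[Problems 3.1.7 and 3.1.8]{Fer}, who asked for a portfolio theory based on observable quantities. Kardaras and Robertson \cite{KR} took these to be the covariance and the invariant density of $X$, and showed that a functionally generated portfolio is optimal. Itkin, Koch, Larsson and Teichmann \cite{IKLT} added a factor, which need not be a semimartingale, and found that the optimal portfolio ignores it. In their worst-case model the drift of $Y$ is designed for this purpose, and they asked what happens when it is restricted. Binkert, Itkin, Mangers Bastian and Teichmann \cite{BIMT} gave an answer for It\^o factors: if the joint covariance and the drift of $Y$ are known functions of $(X,Y)$, the factor can improve growth.

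These two results leave out a natural state of knowledge. The law of a volatility process can be fitted from its own time series, and the fitted law is often neither Markovian nor that of a semimartingale \cite{GJR}. The worst case of \cite{IKLT} need not respect this law. The input of \cite{BIMT}, on the other hand, is a drift in the joint filtration. It specifies how prices predict the factor, and for a rough factor it does not exist.

We prescribe the path law of $Y$, which may be any stationary ergodic law on continuous paths, and leave the interaction with $X$ unknown. The results are as follows.
\begin{enumerate}
\item Under the ellipticity, Lipschitz and moment conditions of Section~\ref{sec:nondeg}, $\lambda_\Pi$ is the smallest Kelly growth rate of a stationary model matching the inputs. It is attained by mixing portfolios generated by functions of the current price and moving averages of the factor (Theorem~\ref{thm:main}).
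\item Under the same conditions, the factor is irrelevant if and only if it can be coupled causally, with the prescribed joint distribution, to the worst-case price dynamics of \cite{KR,IKLT} (Corollary~\ref{cor:irrelevant}). Each eigenfunction of those dynamics gives a spectral test for relevance (Corollary~\ref{cor:szego}).
\item For constant covariance and Gaussian inputs with a purely nondeterministic factor, in any dimension, we find a linear optimal strategy and show that irrelevance is equivalent to positivity of a Pick matrix (Theorem~\ref{thm:gauss}).
\end{enumerate}
In the scalar case of (iii), with unit volatility and stationary price variance $1/(2\kappa)$, the factor improves growth if and only if its correlation $\rho$ with the price satisfies
\begin{equation}\label{eq:threshold}
\rho^2>e^{-\mathsf H(q_\kappa|f)},\qquad
\mathsf H(q_\kappa|f)=\int_\R q_\kappa\log\frac{q_\kappa}{f},\qquad
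q_\kappa(\omega)=\frac{\kappa}{\pi(\kappa^2+\omega^2)}.
\end{equation}
Here $f$ is the spectral density of the standardized factor. The right side is strictly positive. So the irrelevance found in \cite{IKLT} survives complete knowledge of the factor's law on a whole interval of correlations, and fails outside it.

The mathematical difficulty is that a prescribed path law is not a local constraint, so there is no generator for $Y$ to put in a Fokker--Planck equation. We replace $Y$ by countably many moving averages. These have finite variation in every filtration, and their distribution at a single time determines the law of $Y$. We then use the occupation measure method of ergodic control \cite{KS} and the superposition principle \cite{Tre}. The resulting model need not be ergodic. We repair this by resampling prices in blocks while keeping the path of $Y$ fixed.

Several other ingredients are borrowed. Generating functions with an additional finite variation argument appear in \cite{Str,SSV,RX}, mixing wealth processes is Cover's idea \cite{Cov}, and our blocks are joined by a coupling of the kind used in \cite{Wan}. Causal couplings are the subject of causal optimal transport; see \cite{ABZ}, and \cite{GW} for Gaussian bicausal couplings. The closest work there is \cite{BBEZ}, which couples a finite Markov chain to a diffusion of fixed law over a finite horizon, using a filter whose martingale part is a control. The same freedom appears in our Gaussian solution.

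Section~\ref{sec:setup} sets up the problem, Section~\ref{sec:heur} explains the approach and Section~\ref{sec:nondeg} states the nondegeneracy conditions. The results are in Section~\ref{sec:results}, followed by a discussion and examples. Proofs not given in the text are in the appendices.

\section{Setup}\label{sec:setup}

Let $Z=(X,Y)$ be the coordinate process on $\Omega=C([0,\infty);\R^d)\times C(\R;\R^m)$. The filtration is the right-continuous one generated by $X_s$, $0\le s\le t$, and $Y_{\le t}=(Y_s)_{s\le t}$. Thus the history of the factor is observed.

The inputs are functions $b:\R^{d+m}\to\R^d$ and $c:\R^{d+m}\to\mathbb S^d_+$, a probability measure $\mu$ on $\R^{d+m}$ and a law $\nu$ on $C(\R;\R^m)$. We write
\[
w=1+|x|^2+|b|+\tr c,\qquad |a|_c^2=a^\top ca,\qquad
\cL\phi=b^\top\nabla\phi+\tfrac12\tr(c\nabla^2\phi),
\]
where $\nabla$ always acts on $x$.

\begin{assum}[Standing assumption]\label{ass:basic}
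The functions $b,c$ are continuous and $\int w\,d\mu<\infty$. The law $\nu$ is stationary and ergodic, and its one-time marginal is the $y$-marginal of $\mu$.
\end{assum}

The traded process is $\bar X=X-\int_0^\cdot b(Z_t)dt$, and a strategy $\theta$ has wealth $V^\theta=\mathcal E(\int_0^\cdot\theta_t^\top d\bar X_t)$. The function $b$ records the choice of coordinates and says nothing about the true drift. If $X$ is the price, as in \cite{IKLT}, then $b=0$. If $X$ is the log-price, then $b=-\frac12\operatorname{diag}c$. If $X$ parametrizes $d+1$ market weights through $s_i=e^{x_i}/(1+\sum_je^{x_j})$, $i\le d$, then $b=cs-\frac12\operatorname{diag}c$ makes $V^\theta$ the wealth relative to the market.

\begin{defn}[Admissible measures]\label{def:Pi}
The class $\Pi$ consists of the laws $\P$ on $\Omega$ under which
\begin{enumerate}
\item $X$ is a semimartingale with $\langle X\rangle=\int_0^\cdot c(Z_t)dt$;
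\item $\frac1T\int_0^Th(Z_t)dt\to\int h\,d\mu$ a.s., for each continuous $h$ with $h/w$ bounded;
\item the laws of $X_t$, $t\ge0$, are tight;
\item $Y$ has law $\nu$.
\end{enumerate}
\end{defn}

Condition (iv) is the new one. The others follow \cite{IKLT}, except that our test functions in (ii) are continuous and dominated by $w$. As in that paper, $\Theta$ is the set of predictable processes that are $\bar X$-integrable under all $\P\in\Pi$, and
\[
g(\theta;\P)=\sup\Big\{\gamma\in\R:\lim_{T\to\infty}\P(\log V_T^\theta\ge\gamma T)=1\Big\}.
\]
We use the convention $\inf\emptyset=\infty$.

\begin{defn}[Stationary models]
A \emph{stationary model} is a shift-invariant law $\Q$ of $Z$ on $C(\R;\R^{d+m})$ with $Z_0\sim\mu$ and $Y\sim\nu$, under which, in the filtration of $Z$,
\begin{equation}\label{eq:model}
dX_t=\big(b(Z_t)+c(Z_t)\vartheta_t\big)dt+dL_t,\qquad d\langle L\rangle_t=c(Z_t)dt.
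\end{equation}
Here $L$ has local martingale increments, and $\vartheta$ is progressive and jointly stationary with $Z$. We require that the \emph{Kelly rate} $\cK(\Q)=\frac12\E_\Q|\vartheta_0|^2_{c(Z_0)}$ be finite.
\end{defn}

The Kelly rate is the expected growth per unit time of the growth-optimal strategy $\vartheta$ of the model.

\section{Heuristic argument}\label{sec:heur}

A portfolio generated by $\phi(X_t,Y_t)$ has no evident guarantee, because It\^o's formula would involve $dY$. We therefore use the moving averages
\[
M_t^{ij}=j\int_{-\infty}^te^{-j(t-s)}\tanh(Y_s^i)\,ds,\qquad 1\le i\le m,\quad j=1,2,\dots.
\]
The process $M$ takes values in the compact cube $\U=[-1,1]^{\{1,\dots,m\}\times\N}$. Let $\cD$ be the space of smooth functions $\phi(x,u)$ on $\R^d\times\U$ that have compact support and depend on finitely many coordinates. For $\phi\in\cD$ put
\[
\cT\phi=\sum_{i,j}j(\tanh y^i-u^{ij})\,\partial_{u^{ij}}\phi,\qquad
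\cG\phi=-\cT\phi-\cL\phi-\tfrac12|\nabla\phi|_c^2 .
\]
Then $\cG\phi$ is continuous in $(x,y,u)$ and $\cG\phi/w$ is bounded. By It\^o's formula, under any $\P\in\Pi$ the wealth $V^\phi$ of the \emph{generated portfolio} $\nabla\phi(X_t,M_t)$ satisfies
\begin{equation}\label{eq:master}
\log V^\phi_T=\phi(X_T,M_T)-\phi(X_0,M_0)+\int_0^T\cG\phi(X_t,Y_t,M_t)\,dt .
\end{equation}

The inputs determine the long-run distributions of $(X,Y)$ and of $(Y,M)$, but not of the triple. Let $\cC$ be the set of probability measures on $\R^d\times\R^m\times\U$ whose $(x,y)$-marginal is $\mu$ and whose $(y,u)$-marginal is the law of $(Y_0,M_0)$ under $\nu$. We define
\begin{equation}\label{eq:values}
\lambda^*=\sup_{\phi\in\cD}\ \inf_{\pi\in\cC}\int\cG\phi\,d\pi,\qquad\qquad
\hat\lambda=\sup_{\phi\in C_c^\infty(\R^d)}\int\cG\phi\,d\mu .
\end{equation}
Clearly $0\le\hat\lambda\le\lambda^*$. The second problem uses functions of the price alone. It is the variational problem of \cite{KR,IKLT}, posed over compactly supported functions. If $\hat\lambda<\infty$, we call the factor \emph{irrelevant} when $\lambda^*=\hat\lambda$.

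Formula \eqref{eq:master} suggests that $\lambda_\Pi\ge\lambda^*$. For the converse we exchange the supremum and the infimum. The first order condition in $\phi$ is then a stationary Fokker--Planck equation for $(X,M)$, from which a worst-case model can be built.

\section{Nondegeneracy assumptions}\label{sec:nondeg}

The following conditions are used to turn a stationary model into an element of $\Pi$.

\begin{assum}\label{ass:nondeg}
There are a constant $C_0\ge1$ and a continuous $v:\R^m\to(0,\infty)$ such that $\int(|x|^4+v^2+v^{-2})\,d\mu<\infty$ and, for all $x,x',y$,
\[
C_0^{-1}v(y)I\preceq c(x,y)\preceq C_0v(y)I,\quad
|c(x,y)-c(x',y)|\le C_0v(y)|x-x'|,\quad |b(x,y)|\le C_0v(y).
\]
\end{assum}

This allows lognormal rough volatility, $v(y)=e^y$ with $Y$ Gaussian. It also allows market weights whose log-ratios have a bounded, Lipschitz and uniformly elliptic covariance and finite fourth moments under $\mu$. No density is required of $\mu$, and no mixing or Markov property of $\nu$.

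\section{Results}\label{sec:results}

\subsection{Main result}\label{sec:main}

\begin{thm}[Main result]\label{thm:main}
Let Assumption~\ref{ass:basic} hold.
\begin{enumerate}
\item There is $\theta^*\in\Theta$, whose wealth is a countable convex combination of processes $V^\phi$ with $\phi\in\cD$, such that $\liminf_{T\to\infty}T^{-1}\log V_T^{\theta^*}\ge\lambda^*$ a.s.\ under every $\P\in\Pi$.
\item We have $\lambda^*=\inf\{\cK(\Q):\Q\text{ a stationary model}\}$, and the infimum is attained if it is finite.
\item If Assumption~\ref{ass:nondeg} also holds, then $\lambda_\Pi=\lambda^*$ and $\theta^*$ is robust growth-optimal. If moreover $\lambda^*<\infty$, there is $\widehat\P\in\Pi$ with $\sup_{\theta\in\Theta}g(\theta;\widehat\P)=\lambda^*$.
\end{enumerate}
\end{thm}

The proof rests on two constructions, carried out in Appendix~\ref{app:general}.

\begin{prop}[Stationary model]\label{prop:stationary}
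Let $\pi\in\cC$, and let $\vartheta(x,y,u)$ be a Borel function with $\int|\vartheta|_c^2\,d\pi<\infty$ and
\begin{equation}\label{eq:FP}
\int\big(\cT\phi+\cL\phi+\nabla\phi^\top c\,\vartheta\big)d\pi=0\qquad\text{for all }\phi\in\cD.
\end{equation}
Then there is a stationary model with $(Z_t,M_t)\sim\pi$ and $\vartheta_t=\vartheta(Z_t,M_t)$.
\end{prop}

\begin{prop}[Worst-case measure]\label{prop:glue}
Let Assumption~\ref{ass:nondeg} hold, and let $\Q$ be a stationary model with $\vartheta_t=\vartheta(Z_t,M_t)$ for a Borel function $\vartheta$. Then there is $\widehat\P\in\Pi$ such that $g(\theta;\widehat\P)\le\cK(\Q)$ for all $\theta\in\Theta$.
\end{prop}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i) Fix $\P\in\Pi$ and let $\pi_T$ be the normalized occupation measure of $(Z,M)$ on $[0,T]$. By Definition~\ref{def:Pi} and Birkhoff's theorem, almost surely its $(x,y)$- and $(y,u)$-marginals converge weakly to those defining $\cC$, and $\int w\,d\pi_T\to\int w\,d\mu$. Along any sequence $T\to\infty$ the measures $\pi_T$ are therefore tight, their limit points lie in $\cC$, and $w$ is uniformly integrable. By \eqref{eq:master},
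\[
\liminf_{T\to\infty}T^{-1}\log V_T^\phi\ge\inf_{\pi\in\cC}\int\cG\phi\,d\pi\qquad\P\text{-a.s.}
\]
Choose $\phi_n\in\cD$ for which the right side tends to $\lambda^*$, and define $V^{\phi_n}$ on all of $\Omega$ by \eqref{eq:master}. Let $a_n\ge1$ bound $|\phi_n|$, $|\nabla\phi_n|$ and $|\cG\phi_n|/w$. Take weights $\varepsilon_n$ proportional to $2^{-n}a_n^{-1}e^{-a_n^2}$ and summing to one. Since
\[
e^{-a_n^2}V_t^{\phi_n}\le\exp\Big(\tfrac14\Big(2+\int_0^tw(Z_s)ds\Big)^2\Big),
\]
the series $V=\sum\varepsilon_nV^{\phi_n}$ and $\theta^*=V^{-1}\sum\varepsilon_nV^{\phi_n}\nabla\phi_n(X,M)$ converge absolutely and locally uniformly. So $\theta^*$ is continuous and adapted, and $V=V^{\theta^*}$ by dominated convergence for stochastic integrals. The claim follows from $V\ge\varepsilon_nV^{\phi_n}$.

(ii) Let $\Q$ be a stationary model and let $\pi\in\cC$ be the law of $(Z_0,M_0)$. Taking expectations in It\^o's formula gives
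\[
\int\cG\phi\,d\pi=\E_\Q\big[\nabla\phi^\top c\,\vartheta_0-\tfrac12|\nabla\phi|_c^2\big]\le\cK(\Q).
\]
Hence $\lambda^*\le\cK(\Q)$.

Conversely, suppose $\lambda^*<\infty$. The set $\cC$ is nonempty, convex and weakly compact. The integral $\int\cG\phi\,d\pi$ is concave in $\phi$. It is affine and continuous in $\pi\in\cC$, because $w$ has the same integrable law under all these measures. The minimax theorem \cite{Fan} yields $\pi\in\cC$ with $\sup_\phi\int\cG\phi\,d\pi=\lambda^*$. Put $\ell(\phi)=-\int(\cT\phi+\cL\phi)d\pi$. Replacing $\phi$ by its multiples shows that
\[
\ell(\phi)^2\le2\lambda^*\int|\nabla\phi|_c^2\,d\pi .
\]
By the Riesz representation theorem, there is $\vartheta$ in the closure of the gradients for this seminorm with $\ell(\phi)=\int\nabla\phi^\top c\,\vartheta\,d\pi$ and $\frac12\int|\vartheta|_c^2\,d\pi=\lambda^*$. Proposition~\ref{prop:stationary} gives a stationary model with Kelly rate $\lambda^*$.

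(iii) Part (i) gives $\lambda_\Pi\ge\lambda^*$. If $\lambda^*<\infty$, apply Proposition~\ref{prop:glue} to the model just constructed.
\end{proof}

Suppose $\hat\lambda<\infty$. The same Riesz argument gives $\hat\theta$ in the closure of $\{\nabla\phi:\phi\in C_c^\infty(\R^d)\}$, for the seminorm $(\int|\cdot|_c^2\,d\mu)^{1/2}$, such that
\begin{equation}\label{eq:hat}
\int(\cL\phi+\nabla\phi^\top c\,\hat\theta)\,d\mu=0\quad\text{for }\phi\in C_c^\infty(\R^d),\qquad
\hat\lambda=\tfrac12\int|\hat\theta|_c^2\,d\mu .
\end{equation}
This is the counterpart of the optimal portfolio of \cite{KR,IKLT}.

\begin{cor}[The value of a factor]\label{cor:irrelevant}
Let Assumption~\ref{ass:basic} hold and $\hat\lambda<\infty$. Then
\[
\lambda^*-\hat\lambda=\inf_{\Q}\ \tfrac12\E_\Q\big|\vartheta_0-\hat\theta(Z_0)\big|^2_{c(Z_0)},
\]
the infimum being over stationary models. The factor is irrelevant if and only if there is a stationary model in which the drift of $X$ is $(b+c\hat\theta)(Z_t)$.
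\end{cor}

\begin{proof}
In any stationary model, It\^o's formula and \eqref{eq:hat} give $\E_\Q[\nabla\phi^\top c(\vartheta_0-\hat\theta)]=0$ for $\phi\in C_c^\infty(\R^d)$. The same then holds with $\hat\theta$ in place of $\nabla\phi$. Hence $\cK(\Q)=\hat\lambda+\frac12\E_\Q|\vartheta_0-\hat\theta|_c^2$, and Theorem~\ref{thm:main}(ii) applies.
\end{proof}

The drift here is taken in the joint filtration. Given $Z_t$, the past of the factor must not help to predict returns, although prices may predict the factor. This is the sense in which the coupling is causal. It restricts how strongly the two processes can be correlated.

\begin{cor}[Spectral test]\label{cor:szego}
Let Assumption~\ref{ass:basic} hold and $\hat\lambda<\infty$. Suppose that $\chi\in C^2(\R^d)$ satisfies $0<\int\chi^2d\mu<\infty$, $\int|\nabla\chi|_c^2\,d\mu<\infty$ and
\[
\cL\chi+\nabla\chi^\top c\,\hat\theta=-\kappa\chi\quad\mu\text{-a.e., for some }\kappa>0.
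\]
Let $h(Y_0)$ have mean zero and variance one, and let $f$ be the density of the absolutely continuous part of the spectral measure of $h(Y_t)$. If the factor is irrelevant, then
\[
\operatorname{Corr}_\mu\big(\chi(X),h(Y)\big)^2\le e^{-\mathsf H(q_\kappa|f)} .
\]
\end{cor}

\begin{proof}
Normalize $\int\chi^2d\mu=1$ and work in the model of Corollary~\ref{cor:irrelevant}. There $d\chi(X_t)=-\kappa\chi(X_t)dt+dL^\chi_t$, where $L^\chi$ has stationary square-integrable martingale increments. Thus $\chi(X_t)=\int_{-\infty}^te^{-\kappa(t-s)}dL^\chi_s$, and $L^\chi$ has variance $2\kappa$ per unit time.

Project $h(Y_t)$ onto the closed linear span of all increments of $L^\chi$. Increments after time $t$ are orthogonal to $h(Y_t)$. By stationarity the projection is therefore $\int_{-\infty}^tk(t-s)dL^\chi_s$ for a fixed $k\in L^2(\R_+)$. If $\tilde k$ is the Laplace transform of $k$, the correlation equals $2\kappa\tilde k(\kappa)$. The projected process and the residual process are orthogonal, so their spectral measures add, and $\frac\kappa\pi|\tilde k(i\omega)|^2\le f(\omega)$ a.e. Jensen's inequality for the Hardy function $\tilde k$ \cite[Chapter 2]{DM} gives
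\[
4\kappa^2\tilde k(\kappa)^2\le4\kappa^2\exp\int q_\kappa(\omega)\log|\tilde k(i\omega)|^2d\omega\le4\pi\kappa\exp\int q_\kappa\log f .
\]
Finally, $\int q_\kappa\log q_\kappa=-\log(4\pi\kappa)$.
\end{proof}

\subsection{The case of Gaussian inputs}\label{sec:gauss}

\begin{assum}\label{ass:gauss}
We have $b=0$ and $c=I$. The measure $\mu$ is centered Gaussian with invertible covariance matrix, whose blocks are $\Sigma_X,\Sigma_{XY},\Sigma_{YX},\Sigma_Y$. Under $\nu$,
\[
Y_t=\int_{-\infty}^t\psi(t-s)\,dB_s,\qquad\psi\in L^2(\R_+;\R^{m\times n}),\qquad\int_0^\infty\psi\psi^\top=\Sigma_Y,
\]
where $B$ is an $n$-dimensional Brownian motion whose increments up to time $t$ generate the same completed $\sigma$-algebra as $Y_{\le t}$.
\end{assum}

Every continuous, centered, purely nondeterministic stationary Gaussian process has such a \emph{canonical representation} \cite[Chapter III]{Roz}. Any constant invertible $c$ reduces to $I$ by a linear change of variables. Assumptions~\ref{ass:basic} and \ref{ass:nondeg} hold, with $v=1$.

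Write $\Psi(s)=\int_0^\infty e^{-st}\psi(t)dt$, and let $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(\R_+;\R^{d\times n})$. Define
\begin{gather*}
\cH=\Big\{k\in W^{1,2}(\R_+;\R^{d\times n}):\int_0^\infty k\psi^\top=\Sigma_{XY}\Big\},\qquad
\cA=\{(A,S)\in\mathbb S^d\times\mathbb S^d:S\succeq A^2\},\\
F(k;A,S)=\tfrac12\|k'-Ak\|^2+\tfrac12\langle k,(S-A^2)k\rangle-\tfrac12\tr A-\tfrac12\tr(S\Sigma_X),
\end{gather*}
where $\mathbb S^d$ denotes the symmetric matrices.

\begin{thm}[Gaussian inputs]\label{thm:gauss}
Let Assumption~\ref{ass:gauss} hold.
\begin{enumerate}
\item $F$ has a saddle point, and $\lambda_\Pi=\min_{\cH}\sup_{\cA}F=\max_\cA\inf_\cH F$.
\item For any saddle point $(k;A,S)$, a robust growth-optimal strategy is
\begin{equation}\label{eq:linear}
\theta_t=AX_t+\int_{-\infty}^t(k'-Ak)(t-s)\,dB_s .
\end{equation}
\item We have $\hat\lambda=\frac18\tr\Sigma_X^{-1}$. Choose orthonormal coordinates with $\Sigma_X=\operatorname{diag}(1/(2\kappa_i))$, and let $r_i\in\R^m$ be the $i$th column of $\Sigma_{YX}$. Then $\lambda_\Pi=\hat\lambda$ if and only if there are $z_1,\dots,z_d\in\R^n$ such that
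\begin{equation}\label{eq:pick}
\Psi(\kappa_i)z_i=r_i\quad\text{for all }i,\qquad\text{and}\qquad
\left(\frac{\delta_{ij}-z_i^\top z_j}{\kappa_i+\kappa_j}\right)_{i,j=1}^d\succeq0 .
\end{equation}
\end{enumerate}
\end{thm}

The matrix in \eqref{eq:pick} is the Pick matrix of the tangential interpolation problem on the right half-plane that sends the $i$th unit vector to $z_i$ at the node $\kappa_i$. Relevance thus depends on $\nu$ only through the $d$ matrices $\Psi(\kappa_i)$.

\begin{cor}[One asset and one factor]\label{cor:scalar}
Let Assumption~\ref{ass:gauss} hold with $d=m=1$, $\Sigma_X=1/(2\kappa)$, $\Sigma_Y=1$ and $\Sigma_{XY}=r$, so that $\rho^2=2\kappa r^2$. Let $\Gamma(t)=\int e^{i\omega t}f(\omega)d\omega$ be the autocovariance of $Y$, and put $J(\alpha)=\alpha^{-1}\int_0^\infty e^{-\alpha t}\Gamma(t)dt$. Then
\begin{equation}\label{eq:scalar}
\lambda_\Pi=\sup_{\alpha>0,\ 0<\gamma\le2\alpha}\left\{\frac{\alpha-\gamma}2-\frac{\alpha^2}{4\kappa}+\frac{r^2/2}{J(\alpha)+\big(\frac1\gamma-\frac1{2\alpha}\big)\Psi(\alpha)^2}\right\}.
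\end{equation}
This exceeds $\hat\lambda=\kappa/4$ if and only if \eqref{eq:threshold} holds. In particular, Corollary~\ref{cor:szego} is sharp.
\end{cor}

Both statements are proved in Appendix~\ref{app:gauss}.

\section{Discussion}

\subsection{Relationship to \cite{IKLT} and \cite{BIMT}}

Dependence between $X$ and $Y$ has two explanations. Prices may be pulled towards the factor, which creates a drift to trade on. Or the factor may respond to price shocks, which does not. In \cite{IKLT} the adversary can always use the second explanation, while in \cite{BIMT} the factor's response is an input. Under $\Pi$ the adversary may attribute the factor's innovations to price shocks, but cannot change how the factor accumulates them. For Gaussian inputs, \eqref{eq:pick} measures how much dependence can be produced in this way. Any excess forces an additional drift on prices.

The class $\Pi$ places no restriction on the covariation of $X$ and $Y$, which need not exist. We do not treat the variant in which it is prescribed too. Without Assumption~\ref{ass:nondeg} we prove only parts (i) and (ii) of Theorem~\ref{thm:main}.

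\subsection{Stochastic volatility as a change of clock}

The explicit criteria extend to multiplicative stochastic volatility. Let Assumption~\ref{ass:nondeg} hold, normalized so that $\int v\,d\mu=1$. Let $\tau$ be the inverse of $t\mapsto\int_0^tv(Y_s)ds$. Weighting a stationary law by $v(Y_0)$ and composing paths with $\tau$ gives another stationary law. This operation is invertible and preserves ergodicity \cite{Tot}. Let $\nu^\circ$ be the image of $\nu$.

The weight is known at time zero, so \eqref{eq:model} is carried to the same equation with coefficients $b/v$, $c/v$ and $\vartheta\circ\tau$. This holds for positive times, and then for all times by stationarity. The Kelly rate is unchanged. By Theorem~\ref{thm:main}(ii), the inputs $(b,c,\mu,\nu)$ and $(b/v,c/v,v\mu,\nu^\circ)$ have the same $\lambda^*$, and by \eqref{eq:values} they have the same $\hat\lambda$. Hence the value and the criterion of Theorem~\ref{thm:gauss} apply to $b=0$ and $c=v(y)I$ whenever $(v\mu,\nu^\circ)$ is as in Assumption~\ref{ass:gauss}.

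\section{Examples}

We keep the setting of Corollary~\ref{cor:scalar}.

\subsection{A fractional Ornstein--Uhlenbeck factor}

The standardized fractional Ornstein--Uhlenbeck process with Hurst index $H\in(0,1)$ and mean reversion rate $a>0$ has spectral density \cite{CKM}
\[
f(\omega)=\frac{a^{2H}\sin\pi H}{\pi}\,\frac{|\omega|^{1-2H}}{a^2+\omega^2}.
\]
Since $\int q_\kappa(\omega)\log(s^2+\omega^2)d\omega=2\log(s+\kappa)$ for $s\ge0$, the factor improves growth if and only if
\[
\rho^2>4\sin(\pi H)\,\frac{(a/\kappa)^{2H}}{(1+a/\kappa)^2}.
\]
For fixed $\rho\ne0$ it does so when it is slow enough, fast enough or rough enough. For $H=\frac12$ and $a=\kappa$ it never does.

\subsection{An Ornstein--Uhlenbeck factor}

For $H=\frac12$ we have $\Psi(\alpha)^2=2a/(a+\alpha)^2$ and $J(\alpha)=1/(\alpha(a+\alpha))$. The expression in \eqref{eq:scalar} becomes
\[
\frac{\alpha-\gamma}2-\frac{\alpha^2}{4\kappa}+\frac{r^2(a+\alpha)^2\gamma}{2(\gamma+2a)} .
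\]
Put $p=|r|\sqrt{2a}$ and $s^2=(1-\rho^2)/(2\kappa)$. The best $\gamma$ is $p(a+\alpha)-2a$, clipped to $[0,2\alpha]$. What remains is concave and piecewise quadratic in $\alpha$, and maximizing it gives
\[
\lambda_\Pi=\begin{cases}
\dfrac\kappa4,&p\le\dfrac{2a}{a+\kappa},\\[2ex]
\dfrac{(p-1)^4}{8s^2}+\dfrac{a(p-2)^2}4,&\dfrac{2a}{a+\kappa}\le p\le2,\\[2ex]
\dfrac{(p^2-2)^2}{32s^2},&p\ge2.
\end{cases}
\]
In the first regime $-\kappa X_t$ is optimal. In the third, $(A,S)=(\alpha,\alpha^2)$ with $\alpha=(p^2-2)/(4s^2)$, and by \eqref{eq:N} below the strategy \eqref{eq:linear} is
\[
\theta_t=\alpha X_t-r\alpha(a+\alpha)\int_{-\infty}^te^{-\alpha(t-t')}Y_{t'}\,dt' .
\]
Although the factor is Markovian, this strategy uses its moving average, and the coefficient of the price has changed sign.

\appendix

\section{Proofs for Section~\ref{sec:main}}\label{app:general}

We use the superposition principle \cite[Theorem 2.5]{Tre} in the following form. Let a second order operator on $\R^N$ have Borel drift and positive semidefinite Borel covariance, both integrable under a probability measure $\varrho$. Suppose that the operator applied to any $C_c^\infty$ function has $\varrho$-integral zero. Then on any compact time interval its martingale problem has a solution with continuous paths and all one-time marginals equal to $\varrho$.

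\begin{proof}[Proof of Proposition~\ref{prop:stationary}]
\emph{Step 1: the state space.} The map $\Lambda:Y_{\le0}\mapsto M_0$ from $C((-\infty,0];\R^m)$ to $\U$ is continuous. It is injective by the Weierstrass theorem, after the substitution $s\mapsto e^s$. By the Lusin--Souslin theorem its image and its inverse are Borel. So $M_t$ generates the same $\sigma$-algebra as $Y_{\le t}$, and $Y_t=\mathsf y(M_t)$ for a Borel function $\mathsf y$. We substitute $y=\mathsf y(u)$ and regard $\pi$ as a measure on $\R^d\times\U$. The operator in \eqref{eq:FP} has covariance $c$ in the $x$-variables, and drift coordinates $b+c\vartheta$ and $j(\tanh\mathsf y^i(u)-u^{ij})$. Each of these is in $L^1(\pi)$, since $|c\vartheta|\le(\tr c)^{1/2}|\vartheta|_c$.

\emph{Step 2: a stationary solution.} Enumerate the coordinates of $u$. Let $\pi_N$ be the marginal of $x$ and the first $N$ of them, and replace the coefficients by their conditional expectations given these variables. By \eqref{eq:FP}, the superposition principle gives a solution on $[-2N,2N]$ with marginals $\pi_N$. Extend it by constants in time, set the other coordinates to zero, and shift time by an independent variable uniform on $[-N,N]$. The result still solves the martingale problem on $[-N,N]$ with marginals $\pi_N$.

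Each coefficient, evaluated along the paths, is uniformly integrable over $N$ and $t$, being a conditional expectation of a fixed integrable function. The integrated drifts and the quadratic variations are therefore tight in the space of continuous paths. By \cite[Theorem VI.4.13]{JS}, the laws are tight on $C(\R;\R^d\times\U)$. Let $(X,M)$ have a limiting law. It has marginals $\pi$, and the random shift makes it stationary.

The conditioned coefficients converge in $L^1(\pi)$ to the original ones. These can in turn be approximated in $L^1(\pi)$ by bounded continuous functions of finitely many coordinates. Since the one-time marginals are those of $\pi$, the approximation errors in the martingale identities are uniform in large $N$. Hence $(X,M)$ solves the martingale problem for the operator in \eqref{eq:FP}. Thus $X$ satisfies \eqref{eq:model} with $\mathsf y(M_t)$ in place of $Y_t$, and $dM_t^{ij}=j(\tanh\mathsf y^i(M_t)-M_t^{ij})dt$. As $M$ is bounded,
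\begin{equation}\label{eq:Mid}
M_t^{ij}=j\int_{-\infty}^te^{-j(t-s)}\tanh\mathsf y^i(M_s)\,ds .
\end{equation}

\emph{Step 3: the law of the factor.} For each integer $t$, the path $\omega^t=\Lambda^{-1}(M_t)$ is a.s.\ well defined, and it has the law of $Y_{\le0}$ under $\nu$. By \eqref{eq:Mid} and the Weierstrass theorem, $\omega^t_s=\mathsf y(M_{t+s})$ for a.e.\ $s\le0$. The continuous paths $\omega^t$ are therefore consistent. They define a continuous process $Y$ with $Y_{t+s}=\omega_s^t$, which has law $\nu$ and equals $\mathsf y(M)$ at almost every time. By \eqref{eq:Mid} its moving averages are $M$, so $(X,Y)$ is stationary and generates the same filtration as $(X,M)$. Its law is the required model.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:glue}]
Let $\sigma=c^{1/2}$. Assumption~\ref{ass:nondeg} implies
\begin{equation}\label{eq:lip}
|\sigma(x,y)-\sigma(x',y)|\le C_1\sqrt{v(y)}\,|x-x'|
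\end{equation}
in the Frobenius norm, for some constant $C_1$. Below, $C$ denotes constants that do not depend on $n$ or on time.

\emph{Step 1: resampling.} Put $t_n=n(n+1)/2$ and $I_n=[t_n,t_{n+1}]$ for $n\ge0$. Draw $Y\sim\nu$. Using independent randomizations, draw a path $X^n$ on $I_n$ from the $\Q$-conditional law of $X|_{I_n}$ given $Y_{\le t_{n+1}}$. Then:
\begin{itemize}
\item[(a)] $(X^n,Y_{\le t_{n+1}})$ has the same law as under $\Q$;
\item[(b)] given $Y_{\le t_n}$, the paths $X^0,\dots,X^{n-1}$ are independent of $(X^n,Y)$.
\end{itemize}
For $t\in[t_n,t_{n+1})$ let $\mathcal F'_t$ be generated by $Y_{\le t}$, $X^0,\dots,X^{n-1}$ and $X^n|_{[t_n,t]}$, and take the usual augmentation. Write $Z^n=(X^n,Y)$ and $\vartheta^n=\vartheta(Z^n,M)$. Define a continuous process $W$ with $W_0=0$ by
\[
dX_t^n=\big(b(Z^n_t)+c(Z_t^n)\vartheta^n_t\big)dt+\sigma(Z_t^n)dW_t,\qquad t\in I_n.
\]
By (a), the increments of $W$ on $I_n$ are Brownian in the filtration generated by $X^n$ and $Y$. By (b), they remain so when the earlier blocks are added. Hence $W$ is an $(\mathcal F'_t)$-Brownian motion.

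\emph{Step 2: joining the blocks.} Set $X=X^0$ on $I_0$. For $n\ge1$ and $t\in[t_n,t_n+1]$, put $\delta_t=t_n+1-t$ and $X_t=X_t^n+\delta_tR_t$, where $R$ solves
\[
dR_t=\frac{\sigma(X_t^n+\delta_tR_t,Y_t)-\sigma(Z_t^n)}{\delta_t}\,dW_t-2C_1^2v(Y_t)R_t\,dt,\qquad R_{t_n}=X^{n-1}_{t_n}-X^n_{t_n}.
\]
By \eqref{eq:lip} the coefficients are Lipschitz in $R$, with locally bounded adapted constants, and vanish at $R=0$. So there is a unique continuous solution on the closed interval. Set $X=X^n$ on the rest of $I_n$. Then $X$ is continuous, and on $[t_n,t_n+1]$,
\[
dX_t=\Big(b(Z_t^n)+c(Z_t^n)\vartheta_t^n-\big(1+2C_1^2\delta_tv(Y_t)\big)R_t\Big)dt+\sigma(Z_t)\,dW_t .
\]
By It\^o's formula the drift of $|R|^4$ is at most $(6-8)C_1^2v|R|^4\le0$. So $|R|^4$ is a supermartingale, and $\E|R_t|^4\le16\int|x|^4d\mu$. Consequently
\begin{equation}\label{eq:w2}
\sup_{t\ge0}\E\,w(Z_t)^2<\infty .
\end{equation}
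Let $\widehat\P$ be the law of $(X,Y)$. A semimartingale remains one in any smaller filtration to which it is adapted. So (i), (iii) and (iv) of Definition~\ref{def:Pi} hold.

\emph{Step 3: the ergodic property.} Let $h$ be continuous with $h/w$ bounded. Write $\bar h(M_t)=\E_\Q[h(Z_t)\mid Y_{\le t}]$ and
\[
D_n=\int_{I_n}\big(h(Z_t^n)-\bar h(M_t)\big)dt .
\]
By (b) and then (a),
\[
\E[D_n\mid Y_{\le t_n},X^0,\dots,X^{n-1}]=\E[D_n\mid Y_{\le t_n}]=0 .
\]
Thus the $D_n$ are martingale differences, and $\E D_n^2\le C(n+1)^2$. Since $\sum(n+1)^2/t_{n+1}^2<\infty$, we get $t_n^{-1}\sum_{j<n}D_j\to0$ a.s. By ergodicity of $\nu$, the time averages of $\bar h(M)$ converge a.s.\ to $\int h\,d\mu$.

The variables $\int_{I_n}|h(Z_t)-h(Z_t^n)|dt$ have bounded expectations, because the integrand vanishes after time $t_n+1$. As $\sum1/t_{n+1}<\infty$, Kronecker's lemma shows that their partial sums are $o(t_n)$ a.s. This proves Definition~\ref{def:Pi}(ii) along $T=t_n$. By \eqref{eq:w2}, the variables $t_n^{-1}\int_{I_n}|h(Z_t)|dt$ have summable second moments, so they tend to zero a.s. This handles the remaining $T$. Hence $\widehat\P\in\Pi$.

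\emph{Step 4: the growth bound.} Write $d\bar X_t=\sigma(Z_t)(\eta_tdt+dW_t)$. Outside the joining intervals, $\E|\eta_t|^2=2\cK(\Q)$. On them, Assumption~\ref{ass:nondeg} gives
\[
|\eta_t|^2\le C\Big(|\vartheta_t^n|^2_{c(Z^n_t)}+v(Y_t)+\big(v(Y_t)+v(Y_t)^{-1}\big)|R_t|^2\Big),
\]
which has bounded expectation by the Cauchy--Schwarz inequality. There are $O(\sqrt T)$ such intervals before time $T$. So $K_T=\frac12\int_0^T|\eta_t|^2dt$ satisfies $\E K_T/T\to\cK(\Q)$, and $T^{-1}\int_0^T\eta^\top dW\to0$ in $L^2$.

Let $\theta\in\Theta$. Then $\int_0^T|\theta_t|^2_{c(Z_t)}dt<\infty$ a.s., so $\theta$ is also $\bar X$-integrable in $(\mathcal F_t')$, with the same integral. The process $V^\theta\mathcal E(-\int\eta^\top dW)$ is a positive local martingale starting at one. Hence, for $\varepsilon>0$,
\[
\P\Big(\log V_T^\theta\ge K_T+\int_0^T\eta^\top dW+\varepsilon T\Big)\le e^{-\varepsilon T}.
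\]
If $\P(\log V_T^\theta\ge\gamma T)\to1$, it follows that $\P(K_T\ge(\gamma-2\varepsilon)T)\to1$. Since $K_T\ge0$, this forces $\gamma-2\varepsilon\le\cK(\Q)$. Therefore $g(\theta;\widehat\P)\le\cK(\Q)$.
\end{proof}

\section{Proofs for Section~\ref{sec:gauss}}\label{app:gauss}

For $k\in W^{1,2}$ put $\Delta_k=\Sigma_X-\int_0^\infty kk^\top$ and $C_k=k(0)k(0)^\top-I$. Since $2\langle k',Ak\rangle=-\tr(Ak(0)k(0)^\top)$, we have
\begin{gather}
Q(k):=\|k'-Ak\|^2+\langle k,(S-A^2)k\rangle=\|k'\|^2+\tr\big(Ak(0)k(0)^\top\big)+\langle k,Sk\rangle,\label{eq:Q}\\
F(k;A,S)=\tfrac12\|k'\|^2+\tfrac12\tr(AC_k)-\tfrac12\tr(S\Delta_k).\label{eq:F2}
\end{gather}
We write $(k*dB)_t=\int_{-\infty}^tk(t-s)dB_s$. For $k\in W^{1,2}$, the stochastic Fubini theorem gives
\begin{equation}\label{eq:fubini}
d(k*dB)_t=k(0)\,dB_t+(k'*dB)_t\,dt .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
\emph{Step 1: a saddle point.} The sets $\cH$ and $\cA$ are closed and convex. By its definition, $F$ is continuous and convex in $k$ when $(A,S)\in\cA$. By \eqref{eq:F2} it is affine in $(A,S)$. Also $F(k;0,I)\to\infty$ as $\|k\|_{W^{1,2}}\to\infty$.

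The kernel $\Sigma_{XY}\Sigma_Y^{-1}\psi\in L^2$ satisfies the linear constraint defining $\cH$, and its $\Delta$ is the Schur complement $\Sigma_X-\Sigma_{XY}\Sigma_Y^{-1}\Sigma_{YX}\succ0$. As $W^{1,2}$ is dense in $L^2$ and the constraint has finite codimension, there is $k_0\in\cH$ with $\Delta_{k_0}\succ0$. On $\cA$ we have $\tr A^2\le\tr S$, so $F(k_0;A,S)\to-\infty$ as $(A,S)\to\infty$ in $\cA$.

A continuous convex-concave function on closed convex subsets of Hilbert spaces with these two coercivity properties has a saddle point \cite[Chapter VI, Proposition 2.2]{ET}. Fix any saddle point $(k;A,S)$, and call its value $F^*$.

\emph{Step 2: optimality conditions.} The pair $(A,S)$ maximizes \eqref{eq:F2} over $\cA$. Since any positive semidefinite matrix can be added to $S$, we have $\Delta_k\succeq0$. Comparison with $(A,A^2)$ gives $\tr((S-A^2)\Delta_k)=0$. So $A$ maximizes $\tr(AC_k)-\tr(A^2\Delta_k)$ over $\mathbb S^d$, and
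\begin{equation}\label{eq:opt}
C_k=A\Delta_k+\Delta_kA,\qquad F^*=\tfrac12\|k'\|^2+\tfrac12\tr(A\Delta_kA).
\end{equation}
Next, $k$ minimizes $Q$ over $\cH$. Hence there is a multiplier $\beta\in\R^{d\times m}$ with
\[
\langle k',h'\rangle+\tr\big(h(0)^\top Ak(0)\big)+\langle Sk,h\rangle=\langle\beta\psi,h\rangle\qquad\text{for all }h\in W^{1,2}.
\]
It follows that $k\in W^{2,2}$ and
\begin{equation}\label{eq:EL}
-k''+Sk=\beta\psi,\qquad k'(0)=Ak(0),\qquad Q(k)=\tr(\beta\Sigma_{YX}).
\end{equation}

\emph{Step 3: $\lambda^*\le F^*$.} Let $\xi=k*dB$, and let $\zeta\sim N(0,\Delta_k)$ be independent of $Y$. Then $(\xi_0+\zeta,Y_0)\sim\mu$, so the law $\pi$ of $(\xi_0+\zeta,Y_0,M_0)$ belongs to $\cC$. For $\phi\in\cD$ put $\bar\phi(x,u)=\E\phi(x+\zeta,u)$. It\^o's formula for $\bar\phi(\xi_t,M_t)$, together with \eqref{eq:fubini} and stationarity, gives
\[
\E\Big[\cT\bar\phi+(k'*dB)_0^\top\nabla\bar\phi+\tfrac12\tr\big((I+C_k)\nabla^2\bar\phi\big)\Big]=0,
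\]
with all functions evaluated at $(\xi_0,Y_0,M_0)$. Gaussian integration by parts and \eqref{eq:opt} give
\[
\E\big[(A\zeta)^\top\nabla\phi(x+\zeta,u)\big]=\tfrac12\tr\big(C_k\nabla^2\bar\phi(x,u)\big).
\]
With $\vartheta=(k'*dB)_0+A\zeta$ we obtain $\E[\cT\phi+\cL\phi+\vartheta^\top\nabla\phi]=0$, now evaluated at $(\xi_0+\zeta,Y_0,M_0)$. Therefore
\[
\int\cG\phi\,d\pi=\E\big[\vartheta^\top\nabla\phi-\tfrac12|\nabla\phi|^2\big]\le\tfrac12\E|\vartheta|^2=F^* .
\]
By Theorem~\ref{thm:main}, $\lambda_\Pi=\lambda^*\le F^*$.

\emph{Step 4: the strategy.} Write \eqref{eq:linear} as $\theta=AX+N$. The representation of $Y$ is canonical, so $\xi$ and $N$ are adapted functionals of $Y$, and one version of each serves all $\P\in\Pi$. By \eqref{eq:EL}, the kernel $k'-Ak$ lies in $W^{1,2}$ and vanishes at zero. By \eqref{eq:fubini}, $N$ is absolutely continuous, with
\begin{equation}\label{eq:N}
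\dot N=-AN+P\xi-\beta Y,\qquad P:=S-A^2\succeq0 .
\end{equation}
Under $\P\in\Pi$, apply It\^o's formula to $\Phi_t=\frac12X_t^\top AX_t+X_t^\top N_t$. This gives
\begin{align*}
\log V_T^\theta-\Phi_T+\Phi_0
&=-\int_0^T\Big(X^\top\dot N+\tfrac12\tr A+\tfrac12|AX+N|^2\Big)dt\\
&=\int_0^T\Big(X^\top\beta Y-\tfrac12X^\top SX-\tfrac12\tr A-\tfrac12|N|^2-\tfrac12\xi^\top P\xi\Big)dt\\
&\qquad+\tfrac12\int_0^T(X-\xi)^\top P(X-\xi)\,dt .
\end{align*}
The last integral is nonnegative, and $\Phi_T/T\to0$ in probability by tightness. The time average of $|N|^2+\xi^\top P\xi$ tends to $Q(k)$ by Birkhoff's theorem. That of $X^\top SX$ tends to $\tr(S\Sigma_X)$ by Definition~\ref{def:Pi}(ii). That of $|X|^2+|Y|^2$ converges to its $\mu$-integral, so by uniform integrability that of $X^\top\beta Y$ tends to $\tr(\beta\Sigma_{YX})=Q(k)$. Hence
\[
g(\theta;\P)\ge\tfrac12Q(k)-\tfrac12\tr A-\tfrac12\tr(S\Sigma_X)=F^* .
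\]
With Step 3, this proves (i) and (ii).

\emph{Step 5: the Pick condition.} Let $K=\frac12\Sigma_X^{-1}$. The function $-Kx$ satisfies the first identity in \eqref{eq:hat}, and it is an $L^2(\mu)$-limit of gradients of $C_c^\infty$ functions. So $\hat\theta=-Kx$ and $\hat\lambda=\frac18\tr\Sigma_X^{-1}$. For every $k\in\cH$,
\begin{equation}\label{eq:base}
F(k;-K,K^2)=\hat\lambda+\tfrac12\|k'+Kk\|^2 .
\end{equation}
If $F^*=\hat\lambda$, then the saddle kernel satisfies $k'=-Kk$ by \eqref{eq:base}, and $\Delta_k\succeq0$ by Step 2.

Conversely, let $k\in\cH$ satisfy $k'=-Kk$ and $\Delta_k\succeq0$. Integrating $(kk^\top)'$ gives $C_k=-K\Delta_k-\Delta_kK$. So $-K$ is a critical point of the concave function $A\mapsto\tr(AC_k)-\tr(A^2\Delta_k)$, and $(-K,K^2)$ maximizes $F(k;\cdot)$ over $\cA$. By \eqref{eq:base}, $F^*\le\hat\lambda$, and equality follows.

The solutions of $k'=-Kk$ have rows $e^{-\kappa_it}z_i^\top$. For these, $k\in\cH$ means $\Psi(\kappa_i)z_i=r_i$ for all $i$, and $\Delta_k$ is the matrix in \eqref{eq:pick}. This proves (iii).
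\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:scalar}]
For a scalar canonical representation, $n=1$ and $\Psi$ is an outer function with $|\Psi(i\omega)|^2=2\pi f(\omega)$ \cite{DM,Roz}. Szeg\H{o}'s formula gives $\Psi(\kappa)^2=\exp\int q_\kappa\log(2\pi f)>0$. Condition \eqref{eq:pick} reads $r^2\le\Psi(\kappa)^2$, which is $\rho^2\le e^{-\mathsf H(q_\kappa|f)}$.

The function $\inf_\cH F$ is finite and concave on $\cA$. Its supremum is therefore unchanged if we restrict to a subset containing the interior of $\cA$. We take $S=\alpha^2$ and $A=\gamma-\alpha$ with $0<\gamma\le2\alpha$. The boundary value problem in \eqref{eq:EL} then has Green's function
\[
G(t,s)=\frac{e^{-\alpha|t-s|}}{2\alpha}+\Big(\frac1\gamma-\frac1{2\alpha}\Big)e^{-\alpha(t+s)} .
\]
By convexity, $Q$ is minimized over $\cH$ by $k=\beta G\psi$ with $\beta=r/\langle\psi,G\psi\rangle$, and the minimum is $r^2/\langle\psi,G\psi\rangle$. Since $\Gamma(t)=\int_0^\infty\psi(s)\psi(s+t)ds$ for $t\ge0$,
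\[
\langle\psi,G\psi\rangle=J(\alpha)+\Big(\frac1\gamma-\frac1{2\alpha}\Big)\Psi(\alpha)^2 .
\]
Substituting into $F=\frac12Q-\frac12A-S/(4\kappa)$ gives \eqref{eq:scalar}.
\end{proof}

\end{document}
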